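# MINIMAL COST-TO-TIME RATIO CYCLES AND MATCHINGS IN UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be an undirected graph with $n$ nodes and $m$ edges, in which each edge has a real cost and a nonnegative real transit time. We treat two problems. The Ratio Cycle Problem: assuming that every cycle has positive time, find a cycle whose cost per unit of time is least. The Ratio Matching Problem: among the perfect matchings of positive time, find one whose cost per unit of time is least.

Both problems are solved exactly by a randomized procedure that takes an expected $O(m^2\log^5 m)$ arithmetic steps, whatever the magnitudes of the data. The best earlier bound of this kind known to us is $m^2n$, apart from logarithms. For cycles with unit times it is $mn^2$. On sparse graphs, the ratio problems thus come within a polylogarithmic factor of the classical bound for a single weighted matching computation.

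Some side constraints on parity and on required edges can be imposed at no extra expense.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, without loops or isolated nodes. Each edge $e$ has a real cost $c(e)$, of either sign, and a real transit time $t(e)\ge 0$. A function applied to a set denotes the sum over that set. A cycle repeats no node and no edge.

*Ratio Cycle Problem:* Assuming $t(C)>0$ for every cycle $C$, find a cycle for which $c(C)/t(C)$ is least.

*Ratio Matching Problem:* Among the perfect matchings $M$ with $t(M)>0$, find one for which $c(M)/t(M)$ is least.

An arithmetic operation or a comparison on real numbers counts as one step.

**Theorem 1.1.** *For real costs and nonnegative real times, each of the two problems can be solved by a randomized procedure that is always correct and takes an expected $O(m^2\log^5 m)$ steps.*

Lawler [16] solved the directed ratio cycle problem by bisection on a trial value $\lambda$, testing the weights $c-\lambda t$ for a negative cycle. His conclusion was that the ratio costs only a logarithmic factor more than one such test, provided the data are small integers. He remarked that undirected networks require the matching methods of Edmonds. For directed graphs the proviso has since been removed. Karp [15] obtained $O(mn)$ steps for unit times, and Karczmarz and Sankowski [14] obtained the same bound, apart from logarithms, for general times.

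In undirected graphs, one negative cycle test or one weighted matching takes $O(n(m+n\log n))$ steps [10]. The known bounds for ratio problems that do not depend on the size of the data are much larger.

- Megiddo's general method [17] squares this bound.
- The accelerated Newton method of Dadush, Koh, Natura and Végh [8] multiplies it by $O(m\log m)$.
- For cycles with unit times, the method of Barahona [3], as improved and extended by Babenko and Karzanov [1], takes $O(n^2\min\{n^2,m\log n\})$ steps.

Apart from logarithms, Theorem 1.1 gains a factor of $n$ for general times and a factor of $n^2/m$ for unit times. When $m=O(n)$, it gives Lawler's conclusion for undirected graphs with no condition on the size of the data.

We also use bisection, and we may test more than $m$ trial values. The saving comes from paying for each test in proportion to what it reveals. The edges have certain unknown "heights," which we gradually sort. If only $k$ edges separate from their fellows at the present precision, then near the optimum the weights can be made nearly zero on all but about $k$ edges. A test then needs only about $k$ searches of Edmonds' algorithm. If the weights cannot be simplified in this way at a trial value, the obstructions show where the optimum lies.

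Sections 2 to 7 solve a normalized matching problem deterministically. Section 8 deduces Theorem 1.1, and Section 9 treats side constraints.

Remarks:

(1.2) Three limitations should be stated. We do not reach $mn$ on dense graphs, and for unit times there is no gain when $m$ is of order $n^2$. We require $t\ge0$ on each edge, whereas [16] requires only positive time around each cycle. Finally, for integers of few digits, ordinary bisection with a scaling algorithm [11] remains faster.

(1.3) Several ingredients are borrowed. Inferring exact structure from approximate solutions is the idea of Tardos [19], and testing a median of critical values goes back to Megiddo [17]. Other sources are named where they are used.

## 2. Edmonds' Matching Algorithm

A *$v$-matching* is a perfect matching of $G-v$. A graph is *critical* if it has a $v$-matching for every node $v$. In Sections 2 to 7, $G$ is critical and $n\ge3$, so that $G$ is connected and $m\ge n$. Parallel edges are allowed. For edge weights $w$, let

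$$d(v)=\text{the least weight of a $v$-matching.}$$

A *blossom* is a single node, or else the union of an odd number (at least three) of disjoint blossoms joined in a cycle by edges, called its *cycle edges*. A *blossom tree* exhibits $V$ as a blossom.

A blossom tree determines a $v$-matching $M_v$ for each $v$. In the outermost cycle, omit the member containing $v$, pair the other members along the cycle, and continue inside each member. The matching $M_v$ has $(|B|-1)/2$ edges inside every blossom $B$ of the tree. If $u,v\in B$, then $M_u$ and $M_v$ differ only inside $B$.

A *solution* for $w$ is a blossom tree, with numbers $y(v)$ on the nodes and $z(B)\ge0$ on the other blossoms, such that

$$w(uv)\ \ge\ y(u)+y(v)-\sum_{B\ni u,v}z(B) \tag{2.1}$$

for all edges, with equality on cycle edges. Summing (2.1) over any $v$-matching bounds its weight below by

$$y(V)-y(v)-\sum_B z(B)(|B|-1)/2,$$

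and $M_v$ attains this bound. Thus $d(v)=w(M_v)=\kappa-y(v)$, where $\kappa$ does not depend on $v$.

We use the following known result [9, 10]. A *search* of Edmonds' algorithm starts from a matching, nested blossoms of that matching, and numbers $y,z$ that satisfy (2.1), with equality on matched edges and cycle edges. It preserves these conditions and takes $O(m+n\log n)$ steps. If exactly one node is exposed, the search ends with a set $A$ of "inner" nodes and $|A|+1$ disjoint "outer" blossoms, such that every edge leaving an outer blossom ends in $A$.

In a critical graph $A$ is empty, since a node $v\in A$ could have no $v$-matching. The one outer blossom is then $V$, so the search ends with a solution.

**Lemma 2.1.** *Each of the following takes $O(m\log m)$ steps.*

*(a) Given any $v$-matching, find a solution for $w=0$.*

*(b) Update a solution when $\pi(u)+\pi(v)$ is added to the weight of each edge $uv$.*

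*(c) Update a solution when the weights of the edges at one node $v$ are changed arbitrarily.*

*Proof.* For (a), search from $y=z=0$. For (b), add $\pi$ to $y$.

For (c), take the matching $M_v$. Discard each nontrivial blossom $B$ containing $v$, and subtract $z(B)/2$ from $y$ on its nodes. The right side of (2.1) changes only on edges leaving such a $B$, and there it decreases. No edge of $M_v$ leaves such a $B$, and neither does a cycle edge of a surviving blossom. Now $v$ lies on no matched edge or cycle edge. Decrease $y(v)$ until the new weights satisfy (2.1), and make one search. ∎

In particular, a solution exists for every $w$. Define the *height* of an edge by

$$h(uv)=w(uv)+d(u)+d(v),$$

and let $E(\theta)$ be the set of edges of height at most $\theta$.

**Lemma 2.2.** *For any solution and any $\theta$, the components of $(V,E(\theta))$ are blossoms of its tree. The edges of $M_v$ in $E(\theta)$ cover all but one node of each component. If $\nu(\theta)$ is the number of these edges, then every $v$-matching $M$ satisfies*

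$$w(M)-d(v)=\int_{-\infty}^{\infty}\bigl(\nu(\theta)-|M\cap E(\theta)|\bigr)\,d\theta, \tag{2.2}$$

*and the integrand is nonnegative.*

*Proof.* Give a nontrivial blossom $B$ the level $2\kappa-\sum_{B'\supseteq B}z(B')$. Levels do not decrease as blossoms grow. By (2.1), the height of an edge is at least the level of the smallest blossom containing it, with equality for cycle edges.

The components are therefore the maximal blossoms of level at most $\theta$ and the remaining single nodes. All cycle edges inside them lie in $E(\theta)$. This proves the first two assertions. Since the components are odd, no matching has more than $\nu(\theta)$ edges in $E(\theta)$. Both sides of (2.2) equal $h(M)-h(M_v)$. ∎

Remark:

(2.3) The facts in this section are known. For reoptimization by one search, see [2, 10]. For the description of blossoms by thresholds, see Cygan, Gabow and Sankowski [7] and the related structure theorem of Sebő [18].

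## 3. The Normalized Problem

We are given a critical graph, a node $r$, one $r$-matching, a real number $a$, real costs $c$, and times $0\le t(e)\le1$. We wish to attain

$$\lambda^*=\min\left\{\frac{a+c(M)}{1+t(M)}:\ M\text{ an $r$-matching}\right\}. \tag{3.1}$$

Put $w_\lambda=c-\lambda t$. From now on, $d$, $h$ and $M_v$ refer to a fixed solution for $w^*=w_{\lambda^*}$. They are unknown to the procedure. Note that $a-\lambda^*+d(r)=0$.

A *grading* is a partition of $E$ into *classes* $E_1,\dots,E_q$ such that every height in $E_i$ is strictly less than every height in $E_{i+1}$. Write $E_{\le i}=E_1\cup\dots\cup E_i$.

The components of the graphs $(V,E_{\le i})$, for $0\le i\le q$, are called *blocks*. By Lemma 2.2 they are odd. If a block $S$ first appears at index $i\ge1$, its *children* are the components of $(V,E_{\le i-1})$ inside it. Its *piece* $H_S$ has these children as nodes, and as edges the members of $E_i$ that join different children. Each edge belongs to at most one piece. The pieces *inside* $S$ are the $H_B$ with $B\subseteq S$.

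For $u\in S$, we define the *admissible* matchings of $S-u$ recursively. If $S=\{u\}$, the matching is empty. Otherwise let $A$ be the child containing $u$, and choose a perfect matching of $H_S-A$. In each child $B$ this distinguishes one node $u_B$, namely $u$ or the end of a chosen edge. Add an admissible matching of $B-u_B$ for each child $B$.

**Lemma 3.1.**

*(a) A $v$-matching $M$ is admissible if and only if, for every $i$, the set $M\cap E_{\le i}$ covers all but one node of each component of $(V,E_{\le i})$.*

*(b) Each $M_v$ is admissible, and each piece is critical.*

*(c) Suppose an edge function $x$ varies by at most $\sigma$ on each piece inside $S$. Then admissible matchings of $S-u$ and of $S-u'$ differ in $x$-weight by at most $n\sigma/2$, for any $u,u'\in S$.*

*Proof.* The condition in (a) is clearly necessary. Suppose it holds, and let $S$ first appear at index $i$. The edges of $M\cap E_{\le i-1}$ leave one node uncovered in each child of $S$. The edges of $M\cap E_i$ in $S$ must pair all but one of these nodes, so they form a matching of $H_S$ that misses one child. Induction proves (a).

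By (a) and Lemma 2.2, $M_v$ is admissible. Taking $v$ in a child $A$ of $S$, we obtain a perfect matching of $H_S-A$. This proves (b).

For (c), the two matchings have equally many edges in each piece, and each has at most $n/2$ edges. ∎

For any edge function $x$, let $D_S(u)$ be the least $x$-weight of an admissible matching of $S-u$. It is zero when $S=\{u\}$. For an edge $uv$ of $H_S$ with $u\in A$ and $v\in B$, put $\bar x(uv)=x(uv)+D_A(u)+D_B(v)$. Then, for $u\in A$,

$$D_S(u)=D_A(u)+\bigl(\text{least $\bar x$-weight of a perfect matching of }H_S-A\bigr). \tag{3.2}$$

Passing from $D_A$ to $D_S$ adds a constant on $A$. If these constants are stored in a set-union structure, the recursion requires one solution for each piece and $O(m\log m)$ further steps.

Suppose we have a grading and one admissible $r$-matching. Lemma 2.1(a) supplies a blossom tree for each piece. Nesting these trees gives a blossom tree of $G$, called the *reference tree*. Its matchings $R_v$ are admissible. Define

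$$g_\lambda(v)=w_\lambda(R_v),\qquad x_\lambda(uv)=w_\lambda(uv)+g_\lambda(u)+g_\lambda(v). \tag{3.3}$$

These are linear functions of $\lambda$, and the slope of $x_\lambda(e)$ lies in $[-n,0]$. All of them are found in $O(m\log m)$ steps, by the recursion (3.2) with the cycles of the reference tree in place of pieces. For every $v$-matching $M$,

$$x_\lambda(M)=w_\lambda(M)+g_\lambda(V)-g_\lambda(v). \tag{3.4}$$

Put $p(v)=g_{\lambda^*}(v)-d(v)$, so that

$$x_{\lambda^*}(uv)=h(uv)+p(u)+p(v). \tag{3.5}$$

**Lemma 3.2.** *If $h$ varies by at most $\sigma$ on each piece inside a block $S$, then $p$ varies by at most $n\sigma/2$ on $S$. The same holds with $x_{\lambda^*}$ in place of $h$.*

*Proof.* From the definitions,

$$h(R_u)=d(V)+p(u),\qquad x_{\lambda^*}(M_u)=g_{\lambda^*}(V)-p(u).$$

The block $S$ is a blossom both of the reference tree and of the optimal tree. So, as $u$ ranges over $S$, the matchings $R_u$ and $M_u$ change only inside $S$, where they are admissible. Apply Lemma 3.1(c). ∎

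## 4. Fitting Node Numbers to Edge Weights

For a closed walk $W=(e_1,\dots,e_{2l})$ of even length, let $x[W]=\sum_i(-1)^ix(e_i)$. This sum vanishes if $x$ has the form $x(uv)=y(u)+y(v)$. The next lemma either fits such a form to most edges, or finds many obstructions that no small set of edges accounts for.

**Lemma 4.1.** *Let $Q$ be a graph with at most $m$ edges and no isolated nodes, whose components have at most $n$ nodes. Given an edge function $x$, a number $\tau>0$ and an integer $b\ge1$, one of the following can be found in $O(bm\log^2m)$ steps.*

*(i) Node numbers $y$ and a set $X$ of $O(b\log m)$ edges, such that $|x(uv)-y(u)-y(v)|\le\tau$ for all edges outside $X$.*

*(ii) A nonempty list of $O(b\log m)$ even closed walks $W$, each with at most $4n$ edges and $|x[W]|>\tau$, such that any set of at most $b$ edges meets fewer than half of the walks.*

*Proof.* Assume $Q$ has an edge. Give each edge the length 1, and make up to $P=\lfloor4b\log_2m\rfloor+1$ passes. In each pass let $L$ be the total length and put $\rho=L/(36b)$. Set aside the edges longer than $\rho$, of which there are fewer than $36b$.

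We divide the remaining graph into clusters by the usual region growing [12]. Grow a ball from any node by Dijkstra's method. Its volume is $L/m$ plus the length of the edges and parts of edges that it contains. Stop as soon as the number of edges leaving the ball is at most $\lceil\log_2(m+1)\rceil/\rho$ times its volume. This happens at a radius at most $\rho$, since otherwise the volume would grow exponentially to more than $L+L/m$. Remove the ball and repeat.

This takes $O(m\log m)$ steps. The volumes sum to at most $3L$, so $O(b\log m)$ edges join different clusters. Let $X$ consist of these edges and the edges set aside.

In each cluster take the tree of shortest paths from the center. Give the center a number $\alpha$, and extend it to numbers $y$ so that the *residual* $x(uv)-y(u)-y(v)$ vanishes on the tree. For a nontree edge $e\notin X$, let $W_e$ be the closed walk that goes out from the center in the tree, crosses $e$, and returns in the tree.

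If some $W_e$ in the cluster is odd, fix one such edge $e_0$. Its residual depends on $\alpha$ with coefficient $\pm2$, and we choose $\alpha$ to make it zero. Otherwise take $\alpha=0$.

If all residuals outside $X$ are at most $\tau$ in absolute value, we have (i). Otherwise let $e\notin X$ have a larger residual. Let $W$ be $W_e$ if that walk is even, and $W_e$ followed by $W_{e_0}$ if it is odd. The numbers $y$ cancel in $x[W]$, so $|x[W]|$ is the absolute residual of $e$. Add $W$ to the list, and double the length of each edge that occurs in it.

The edges of $W$ have total length at most $6\rho=L/(6b)$. After $P$ passes, the total length is therefore at most

$$m\exp(P/6b)\le m\,2^{P/4b}.$$

So each edge lies in at most $\log_2m+P/(4b)$ listed walks. Any $b$ edges meet at most $b\log_2m+P/4<P/2$ of them, and we have (ii). ∎

Remark:

(4.1) The doubling of lengths follows Clarkson [6]. Propagating node labels through clusters of small radius is familiar from approximation algorithms for unique games, such as that of Gupta and Talwar [13].

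## 5. Testing a Trial Value

Fix a grading and a reference tree. A *trial* has as parameters a value $\lambda$, a radius $\eta>0$, tolerances $0<\sigma\le\tau$, and an integer budget $b\ge1$.

Call a block *quiet* if, for all $\mu\in[\lambda-\eta,\lambda+\eta]$, the function $x_\mu$ varies by at most $\sigma$ on each piece inside the block. It suffices to check the two ends of the interval. Single nodes are quiet. The blocks that are not quiet are *loud*, and the minimal loud blocks are disjoint.

Let $Q$ be the disjoint union of the pieces of the loud blocks, with all loud children deleted and isolated nodes ignored. There are three possibilities.

*Case 1. There are more than $2b$ minimal loud blocks.* The piece of each contains edges $e,e'$ for which $\varphi(\mu)=x_\mu(e)-x_\mu(e')$ exceeds $\sigma$ at an end of the interval. We record one such linear function for each minimal loud block.

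*Case 2. Case 1 does not hold, and Lemma 4.1, applied to $Q,x_\lambda,\tau,b$, gives outcome (ii).* We record $\varphi(\mu)=x_\mu[W]$ for each listed walk $W$.

*Case 3. Case 1 does not hold, and the lemma gives outcome (i).*

In Case 3 the trial *succeeds*. In Cases 1 and 2 it *fails*, and it *suggests* a median of the zeros of the recorded functions. A constant function is counted as having its zero at $\lambda$. A trial takes $O(bm\log^2m)$ steps.

**Lemma 5.1.** *After a successful trial, $O(bm\log^2m)$ further steps suffice to find:*

- *weights $w'$ that differ from $w_\lambda$ by at most $\tau$ on each edge;*
- *the least $w'$-weight $d'(v)$ of an admissible $v$-matching, for every $v$;*
- *an admissible $r$-matching $M'$ attaining $d'(r)$.*

*Proof.* We round $x_\lambda$ to a function $x'$. On the piece of a quiet block, let $x'$ be constant, equal to one of the values of $x_\lambda$ there. On an edge of $Q-X$ joining children $A$ and $B$, let $x'=y(A)+y(B)$. Elsewhere let $x'=x_\lambda$. Put $w'=w_\lambda+x'-x_\lambda$. By (3.4), it is enough to carry out the recursion (3.2) for $x'$.

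For a quiet block $A$, the function $D_A$ is constant, by Lemma 3.1(c). Hence on each piece the weights $\bar x$ have the form $\pi(A)+\pi(B)$, except on edges of $X$ and on edges at loud children. There are at most $2b$ loud children in any piece, since each contains a minimal loud block. So the excepted edges of a piece are covered by $O(b\log m)$ of its nodes.

Start with the reference tree of the piece as a solution for zero weights. Apply Lemma 2.1(b) once, and Lemma 2.1(c) at each of the covering nodes. The pieces have at most $m$ edges in all, and the bound follows. ∎

We next show that a failure is also informative. Given $\varepsilon>0$, choose in each class a largest subset on which $h$ varies by at most $\varepsilon$. Call the remaining edges *exceptional*, and let $k(\varepsilon)$ be their number. Put $N=100m$.

**Lemma 5.2.** *Suppose that $|\lambda-\lambda^*|\le\eta$, that $b\ge k(\varepsilon)$, and that*

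$$\gamma=\max\{N\varepsilon/\sigma,\ N^2\sigma/\tau\}\le\tfrac12 .$$

*If the trial fails, its suggestion is within $4\eta\gamma$ of $\lambda^*$. If moreover $\eta\le\sigma/N^2$, the trial cannot fail.*

*Proof.* In Case 1, more than half of the minimal loud blocks contain no exceptional edge. In such a block, $h$ varies by at most $\varepsilon$ on each piece. By Lemma 3.2 and (3.5), the recorded function satisfies

$$|\varphi(\lambda^*)|\le(n+1)\varepsilon\le\gamma\sigma.$$

In Case 2, more than half of the walks contain no exceptional edge. Such a walk lies in one piece, so $h$ varies by at most $\varepsilon$ along it. Each of its nodes $A$ is a quiet block, and $\lambda^*$ lies in the interval of the trial. By Lemma 3.2, $p$ is within $n\sigma/2$ of a constant $p_A$ on $A$.

By (3.5), on each edge $AB$ of the walk, $x_{\lambda^*}$ is within $\varepsilon+n\sigma$ of $\theta+p_A+p_B$, for one constant $\theta$. The latter terms cancel in the alternating sum. Hence

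$$|\varphi(\lambda^*)|\le4n(\varepsilon+n\sigma)\le N^2\sigma\le\gamma\tau .$$

Let $\beta=\sigma$ in Case 1 and $\beta=\tau$ in Case 2. We have shown that more than half of the functions satisfy $|\varphi(\lambda^*)|\le\gamma\beta$. Each of them also has $|\varphi|>\beta$ at a point within $2\eta$ of $\lambda^*$. Its slope therefore exceeds $\beta/(4\eta)$ in absolute value, and its zero is within $4\eta\gamma$ of $\lambda^*$. The same is then true of the median.

No recorded function has slope exceeding $4n^2$ in absolute value. If $\eta\le\sigma/N^2$, then $\beta/(4\eta)\ge N^2/4>4n^2$, so failure is impossible. ∎

## 6. The Search Procedure

We maintain a grading, an admissible $r$-matching, a center $\lambda_0$ and a radius $\delta$, with $|\lambda_0-\lambda^*|\le\delta$. Initially there is one class, the matching is the given one, $\lambda_0=0$ and $\delta=\infty$. Each *round* has three steps.

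*Step 1 (skip unneeded digits).* Construct the reference tree. Let $\mu$ be the value of the ratio in (3.1) for $R_r$, and let $s$ be the greatest variation of $x_\mu$ on any piece. If $s=0$, output $R_r$ and stop. If $ns<\delta$, set $\lambda_0=\mu$ and $\delta=ns$.

*Step 2 (narrow the interval).* Put $\tau=\delta/N^2$. For a successful trial at $\lambda$, write $F'=a-\lambda+d'(r)$. For $b=1,2,4,\dots$, do the following until a trial is accepted.

- (a) Make a trial at $\lambda_0$ with $\eta=\delta$ and $\sigma=\delta/N^{12}$. If it succeeds, accept it. The next center is then $\lambda_0+\frac25\delta$ if $F'\ge0$, and $\lambda_0-\frac25\delta$ otherwise.
- (b) If it fails, let $\lambda_1$ be its suggestion. Make a trial at $\lambda_1$ with $\eta=\delta/N^7$ and $\sigma=\delta/N^5$. If this succeeds and $|F'|\le\delta/4$, accept it. The next center is then $\lambda_1$.

*Step 3 (refine the grading).* Let $\lambda,d',M'$ belong to the accepted trial, and put

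$$h'(uv)=w_\lambda(uv)+d'(u)+d'(v).$$

Sort each class by $h'$, and divide it wherever consecutive values differ by more than $8n\delta$. Take $M'$ as the current matching, move to the next center, and replace $\delta$ by $\frac35\delta$.

**Theorem 6.1.** *Each round preserves the stated conditions, and any matching that is output is optimal. Step 2 ends no later than the first budget $b\ge k(\delta/N^{21})$.*

*Proof.* Let $F(\lambda)$ be the least value of $a-\lambda+w_\lambda(M)$ over admissible $r$-matchings $M$. Since $M_r$ is admissible, $F(\lambda^*)=0$. The slopes of $F$ lie between $-n$ and $-1$.

In Step 1, equation (3.4) and Lemma 3.1(c) give $-ns/2\le F(\mu)\le0$. Thus $|\mu-\lambda^*|\le ns/2$, and $R_r$ is optimal if $s=0$.

In Step 2, a successful trial has $|F'-F(\lambda)|\le n\tau/2\le\delta/N$. In (a), if $F'\ge0$, then $\lambda^*$ lies in $[\lambda_0-\delta/N,\lambda_0+\delta]$. The other sign is symmetric. In (b), acceptance implies $|\lambda_1-\lambda^*|\le\delta/4+\delta/N$. In either event the next center is within $\frac35\delta$ of $\lambda^*$, and the accepted trial value is within $\delta$ of $\lambda^*$.

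Now let $\varepsilon=\delta/N^{21}$ and $b\ge k(\varepsilon)$. For trial (a), Lemma 5.2 applies with $\gamma=N^{-8}$. If that trial fails, then

$$|\lambda_1-\lambda^*|\le4\delta/N^8\le\delta/N^7.$$

The lemma then applies to trial (b), with $\gamma=1/N$ and $\eta=\sigma/N^2$. So trial (b) succeeds. It is accepted, because $|F'|\le n\delta/N^7+\delta/N\le\delta/4$.

In Step 3, the weights $w'$ differ from $w^*$ by at most $2\delta$ on each edge. Since every $M_v$ is admissible, it follows that

$$|d'(v)-d(v)|\le n\delta,\qquad |h'(e)-h(e)|\le3n\delta,\qquad w^*(M')\le d(r)+2n\delta. \tag{6.1}$$

Each new division therefore marks a gap of length greater than $2n\delta$ among the true heights. So the new partition is a grading.

The integrand of (2.2) for $M'$ is a constant nonnegative integer across such a gap. By (6.1) it must be zero. Thus $M'$ satisfies the condition of Lemma 3.1(a) at the new divisions as well as at the old ones, and it is admissible. ∎

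By (6.1), after Step 3 the heights in any one class vary by at most

$$8n\delta(m-1)+6n\delta\le N^2\delta, \tag{6.2}$$

where $\delta$ is the radius used in Step 2.

## 7. Complexity of the Search Procedure

Consider the rounds that do not stop in Step 1. Let $\delta_j$ be the radius used in Step 2 of round $j$. Let $k_j=k(\delta_j/N^{21})$, taken for the grading with which that round begins.

**Lemma 7.1.** *In every such round, $k_j\ge1$.*

*Proof.* Let $\omega$ be the greatest variation of $h$ on a class. By Lemma 3.2 and (3.5), $x_{\lambda^*}$ varies by at most $(n+1)\omega$ on each piece. By Lemma 3.1(c),

$$0\le(\mu-\lambda^*)(1+t(R_r))=w^*(R_r)-d(r)=h(R_r)-h(M_r)\le n\omega/2.$$

The slopes of the functions $x_\lambda(e)$ differ by at most $n$. Hence

$$s\le(n+1)\omega+n^2\omega/2\le n^2\omega.$$

Step 1 ensures $0<\delta_j\le ns$. So $\omega\ge\delta_j/n^3>\delta_j/N^{21}$, and some edge is exceptional. ∎

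**Theorem 7.2.** *The normalized problem (3.1) is solved deterministically in $O(m^2\log^4m)$ steps.*

*Proof.* By Theorem 6.1 and Lemma 7.1, the budgets used in round $j$ sum to $O(k_j)$. The round therefore takes $O(k_jm\log^2m)$ steps. It remains to bound $\sum_j k_j$.

Let

$$\Phi=\sum_i|E_i|\log_2|E_i|.$$

This quantity starts at $m\log_2m$, never increases, and is nonnegative. Let $K=O(\log m)$ be the least integer with $(3/5)^K\le N^{-23}$.

Suppose round $j+K$ is completed. By (6.2), the heights in each class then vary by at most $N^2\delta_{j+K}\le\delta_j/N^{21}$. So every class present at the start of round $j$ has been divided into parts, none larger than its set of nonexceptional edges.

Choose one largest part from each of these classes. At least $k_j$ edges lie outside the chosen parts, and each of them now belongs to a class at most half as large as before. Hence $\Phi$ falls by at least $k_j$ during rounds $j,\dots,j+K$.

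Each round belongs to at most $K+1$ such stretches. Since $k_j\ge1$, the procedure terminates. Using $k_j\le m$ for the last $K$ completed rounds, we obtain

$$\sum_jk_j\le(K+1)\,m\log_2m+Km=O(m\log^2m).\qquad∎$$

Remark:

(7.1) For rational data, all numbers remain of polynomial length. The value $\mu$, and the zero of each nonconstant recorded function, is a quotient of integer combinations of the data with polynomially bounded coefficients. Apart from evaluating the functions $w_\lambda$, $g_\lambda$ and $x_\lambda$, the other operations are additions, subtractions, and multiplications or divisions by integers of $O(\log m)$ digits. The procedure is thus strongly polynomial.

## 8. Ratio Matching and Ratio Cycle Problems

We now prove Theorem 1.1. Observe first that a graph with a perfect matching becomes critical when a new node $r$ is joined to all of its nodes. We give the new edges zero cost and zero time. The $r$-matchings are then the original perfect matchings. One perfect matching, if any exists, can be found in $O(m^2\log m)$ steps [10].

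**Matchings.** Assume that $G$ has a perfect matching and an edge of positive time, since otherwise there is nothing to find. Number the edges so that $t(e_1)\le\dots\le t(e_m)$.

For each $j$ with $t(e_j)>0$, let $\beta_j$ be the least ratio of a perfect matching whose highest-numbered edge is $e_j$. Put $\beta_j=\infty$ if there is no such matching. The required optimum is $\min_j\beta_j$.

Any one finite $\beta_j$ can be computed by Theorem 7.2. Delete the later edges and the two ends of $e_j$. If no nodes remain, the answer is immediate. Otherwise adjoin $r$, divide all costs and times by $t(e_j)$, and take $a=c(e_j)/t(e_j)$.

For a given $\lambda$, we can also list all $j$ with $\beta_j<\lambda$ in $O(m^2\log m)$ steps. Let $\Omega=1+\sum_e|w_\lambda(e)|$. Adjoin $r$ to $G$, give each original edge the weight $2\Omega$, and obtain a solution by Lemma 2.1. Then, for $j=1,\dots,m$:

1. Change the weight of $e_j$ to $w_\lambda(e_j)-\Omega$.
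2. Read off the least weight of an $r$-matching.
3. Change the weight of $e_j$ to $w_\lambda(e_j)$.

Each change is one application of Lemma 2.1(c). A matching that omits $e_j$, or that uses a later edge, has weight greater than $-\Omega$. So, when $t(e_j)>0$, the weight read off is less than $-\Omega$ exactly when $\beta_j<\lambda$.

We finish with a standard random selection (compare Chan [5]). Begin with $\lambda$ larger than every finite $\beta_j$. Any number exceeding $\sum_e|c(e)|$ divided by the least positive time will do. List the indices with $\beta_j<\lambda$, choose one uniformly at random, compute it, and set $\lambda=\beta_j$. Repeat until the list is empty.

The last matching computed is optimal. If the first list is empty, there is no matching of positive time. Each repetition at least halves the length of the list in expectation, so the expected number of repetitions is $O(\log m)$. The expected total is $O(m^2\log^5m)$ steps.

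**Cycles.** We use a standard reduction of linear size (see [4]). Suppose that a parity is prescribed at each node, and that we seek a set of edges whose degrees have these parities.

Replace each node $v$ by a path of $\deg(v)$ copies, and attach one original edge to each copy. Give the first copy the parity of $v$, and the other copies even parity. All added edges, here and below, have zero cost and zero time. A set of original edges has the right parities exactly when it extends to a set with the right parities in the new graph.

All degrees are now at most three. Replace each node by a complete graph having one node for each incident edge. Add one further node to this complete graph if that is needed to give its order the prescribed parity. A set of edges has the right parities exactly when it extends, inside the complete graphs, to a perfect matching. The resulting graph has $O(m)$ edges, and costs and times are preserved.

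With all parities even, we obtain a set $J$ of least ratio among the sets with even degrees and positive time. Every cycle is such a set. Moreover, $J$ is a union of edge-disjoint cycles, each of positive time, so its ratio is a weighted mean of theirs. The best of these cycles is therefore optimal. This completes the proof of Theorem 1.1. ∎

## 9. Side Constraints

Three variations can be solved in the same expected $O(m^2\log^5m)$ steps. In each, the times are again nonnegative.

*Prescribed parities and required edges.* The reduction of Section 8 finds an edge set of least ratio, among those of positive time, with any prescribed degree parities. An edge can also be required to belong to the set. Delete it, reverse the parities at its ends, and place its cost and time on a new isolated edge of the matching problem.

*Service on every route.* Suppose that the tramp steamer of [16] works a connected undirected network of positive total time. Its schedule must be a closed walk that sails every route once or twice. The routes sailed twice form a set whose degree parities agree with those of $G$, and every such set gives a schedule by Euler's theorem. Placing $c(E)$ and $t(E)$ on an isolated edge, we obtain the schedule of greatest mean daily profit.

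*Alternating cycles.* Suppose a perfect matching $M_0$ is given, with zero cost and zero time on its edges. Only cycles that alternate with $M_0$ are permitted, and each has positive time. Any other perfect matching differs from $M_0$ by disjoint permitted cycles. A matching of least ratio therefore yields a permitted cycle of least ratio.

Remark:

(9.1) The analysis of Section 7 may charge one search to each edge that leaves its class. We do not know whether the charges can be made to nodes instead. That would replace $m^2$ by $mn$ in Theorem 1.1.
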